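# A short proof of the worst case bounds for knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** Shim, Chopra and Cao measured the strength of a facet of the master knapsack polytope of order $n$ by the worst case factor by which its removal weakens the relaxation. Their main result is that this gap is $3/2$, $4/3$ or $5/4$ for the 1-facets and is less than $3/2$ for every other knapsack facet. We give a short proof in which all upper bounds come from one convexity lemma and a count of small items. The proof covers every $n\ge3$ and reveals two exceptions: one 1-facet has gap $5/3$ when $n=5$, and one has gap $4/3$ when $n=8$. The same lemma shows that every knapsack facet other than a 1-facet has gap at most $7/6$, which is best possible.

**Mathematics Subject Classification** 90C10 · 90C27

## 1 Introduction

Fix $n\ge3$. A *solution* of the master knapsack problem of order $n$ is a non-negative integer vector $t$ with

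$$\sum_{i=1}^n i\,t_i=n. \tag{1}$$

We view a solution as a collection of items, $t_i$ of which have size $i$. The convex hull $P$ of the solutions is the *master knapsack polytope*. Its facets other than the non-negativity constraints are the *knapsack facets*. We write them as $\xi t\le1$, with $\xi_1=0$ and $\xi_n=1$. Such a facet is a *$1/k$-facet* if $k$ is the least positive integer for which every coefficient is $1/2$ or a multiple of $1/k$. The *rank* of a 1-facet is $\lceil n/2\rceil-a$, where $a$ is the index of its first positive coefficient.

Facets can be compared by Gomory's shooting experiment [8] or by the worst case analysis of Goemans [7]. Shim, Chopra and Cao [9] applied the latter to $P$. Let $Q(\xi)$ be the set of real vectors $t\ge0$ that satisfy (1) and all knapsack facets except $\xi$. The *$\xi$-relaxation gap* is

$$g(\xi)=\max\{\xi t: t\in Q(\xi)\}.$$

It equals the worst ratio between the optima over $Q(\xi)$ and over $P$ for a non-negative objective [9, Eq. (6)]. We prove the following.

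**Main Theorem** *Let $n\ge3$ and let $\xi$ be a knapsack facet.*

1. *If $\xi$ is the 1-facet of rank 0, then $g(\xi)=4/3$ when $4\mid n$ and $g(\xi)=3/2$ otherwise, except that $g(\xi)=5/3$ when $n=5$.*
2. *If $\xi$ is a 1-facet of positive rank, then $g(\xi)=5/4$, except that $g(\xi)=4/3$ when $n=8$.*
3. *If $\xi$ is not a 1-facet, then $g(\xi)\le11/9<5/4$.*

This is the main result of [9] (Theorems 4.5, 4.10, 5.1 and 8.2 there), with two changes. First, the bound proved there in part 3 is $g(\xi)<3/2$. That the 1-facets are stronger than all other knapsack facets was observed computationally for $n\le26$, and it now follows for all $n$. Second, the two exceptions are missing from the statements in [9]. The vector in their Lemma 4.3 is not a facet when $n=5$, and their Lemma 5.3 does not cover $n=8$. We compute both gaps directly.

The upper bounds for 1-facets in [9] use dual certificates built from several families of auxiliary $1/3$-, $1/4$-, $1/5$- and $1/6$-facets, each of which must be shown to be a facet. Part 3 is a separate coefficient-by-coefficient estimate. We replace all of this by one observation. The segment from a point of $Q(\xi)$ that violates $\xi$ to any solution must meet the facet $\xi$. Hence a linear inequality that holds on that facet and fails at one solution bounds the gap.

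Sections 2 and 3 set up this argument, and Sects. 4, 5 and 6 prove the three parts of the Main Theorem. The only result we quote in the proofs is the classical description of knapsack facets. Section 7 is not needed for the Main Theorem. It lowers $11/9$ to the sharp value $7/6$ and recovers the remaining gap theorems of [9].

Our lower bounds use the primal certificates of [9] and their method of comparing binding constraints; only the verifications are shortened. The case division in Sect. 5.2, and the use there of the 1-facet of rank 0, also follow [9]. Our convexity lemma is a primal counterpart of the familiar operation of tilting an inequality [4, 5]. The weights in Sect. 6 come from a standard dual feasible function for bin packing [6]. For further families of knapsack facets, see Aráoz et al. [2] and Chopra et al. [3].

## 2 Characterization of knapsack facets

A *triple* consists of positive integers $i\le j\le\ell$ with $i+j+\ell=n$. We use the following theorem of Aráoz [1], which builds on work of Gomory. See also [2], and [9, Theorem 2.1] for this normalization.

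**Theorem 2.1** *The knapsack facets are the extreme points of the polytope $S$ defined by*

$$\xi_1=0,\qquad \xi_n=1,\qquad \xi_i+\xi_{n-i}=1\quad(1\le i<n), \tag{2}$$

$$\xi_i+\xi_j+\xi_\ell\le1\quad\text{for every triple } (i,j,\ell). \tag{3}$$

*Together with (1) and $t\ge0$, they describe $P$.*

Given (2), condition (3) says that $\xi_i+\xi_j\le\xi_{i+j}$. Thus every $\xi\in S$ is superadditive and non-decreasing. A triple or a solution is *tight* for $\xi$ if the coefficients of its items sum to 1, and *slack* if they sum to less. An extreme point is determined by its binding constraints, so we have the following.

**Lemma 2.2** *Let $\eta$ be a knapsack facet and let $\xi$ satisfy (2). If every triple tight for $\eta$ is tight for $\xi$, then $\eta=\xi$. In particular, this holds if $\xi\in S$ and every triple slack for $\xi$ is slack for $\eta$.*

### 2.1 The 1-facets

For an integer $a$ with $n/3<a\le\lceil n/2\rceil$, let $\sigma^a_i$ be $0$ for $i<a$, $1/2$ for $a\le i\le n-a$, and $1$ for $i>n-a$.

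**Lemma 2.3** *The vector $\sigma^a$ is a knapsack facet, and it is the only knapsack facet $\eta$ with $\eta_a>2\eta_{a-1}$.*

*Proof* Clearly $\sigma^a$ satisfies (2). A triple with $\ell>n-a$ has coefficients $0,0,1$. Any other triple has $\sigma^a_i=0$, since $i\le n/3$, and its other two coefficients are at most $1/2$. Hence $\sigma^a\in S$, and its slack triples are those with $j<a$ and $\ell\le n-a$.

If a facet $\eta$ has $\eta_a>2\eta_{a-1}$, each of these triples satisfies

$$\eta_i+\eta_j\le2\eta_{a-1}<\eta_a\le\eta_{n-\ell}=1-\eta_\ell .$$

So $\eta=\sigma^a$ by Lemma 2.2. Such a facet exists, because the point $\sigma^a$ of $S$ satisfies $\sigma^a_a>2\sigma^a_{a-1}$ and is a convex combination of extreme points. □

From now on, $a$ denotes the index of the first positive coefficient of the facet $\xi$ under study. By (2), $2\le a\le\lceil n/2\rceil$. If $a>n/3$, then $\xi=\sigma^a$ by Lemma 2.3. Otherwise $3\xi_a\le1$, and $\xi$ is not a 1-facet. Thus the 1-facets are exactly the $\sigma^a$, and

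$$a\le n/3\ \text{ and }\ \xi_a\le1/3\quad\text{whenever $\xi$ is not a 1-facet.} \tag{4}$$

We write $\rho$ for the 1-facet of rank 0. Its coefficient $\rho_i$ is $0$, $1/2$ or $1$ according as $i$ is less than, equal to or greater than $n/2$.

## 3 A general approach to bounding the gap

Let $e_i$ be the $i$th unit vector. We write $\langle i,j,\dots\rangle$ for the solution made of the listed items, completed by items of size 1. Likewise, we specify a fractional point by its non-zero coordinates $t_i$ with $i\ge2$ and let (1) determine $t_1$. The point *fits* if $t_1\ge0$.

**Lemma 3.1** *Let $\xi$ be a knapsack facet. Suppose that $fw\le\beta$ for every solution $w$ tight for $\xi$, and that $fu>\beta$ for some solution $u$. Then every $t\in Q(\xi)$ with $\xi t>1$ satisfies*

$$\xi t-1\le(1-\xi u)\,\frac{\beta-ft}{fu-\beta}.$$

*Proof* Since $u$ is not tight, $\xi u<1<\xi t$. The point

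$$z=\frac{(1-\xi u)\,t+(\xi t-1)\,u}{\xi t-\xi u}$$

lies in $Q(\xi)$ by convexity and has $\xi z=1$. It therefore lies in $P$ and is a convex combination of tight solutions. So $fz\le\beta$, which rearranges to the claim. □

We use the lemma in two forms.

**(A)** If $f\ge0$, $fw\le1$ for all tight solutions $w$, and $u$ is a solution with $fu>1$, then
$$g(\xi)\le1+\frac{1-\xi u}{fu-1}.$$

**(B)** If $\xi\ne\rho$, $w_p\le\rho w$ for all tight solutions $w$, and $u$ is a solution with $\rho u=0$ and $u_p>0$, then
$$g(\xi)\le1+\frac{1-\xi u}{u_p}.$$

For (A), take $\beta=1$ and use $ft\ge0$. For (B), take $f=e_p-\rho$ and $\beta=0$, and use $-ft\le\rho t\le1$.

Call an item *light* if its size is less than $a$, and *heavy* otherwise. The light items are those with coefficient 0.

**Lemma 3.2** *The light items of a tight solution $w$ have total size at most $a-1$. In particular, $w_p\le1$ whenever $a/2\le p<a$.*

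*Proof* Otherwise, merging them into one heavy item would give a solution of value greater than 1. □

As a first application, (A) with $f=e_1/(a-1)$ and $u=ne_1$ gives

$$g(\xi)\le\frac{n}{n-a+1}. \tag{5}$$

By (4), this already proves the bound $g(\xi)<3/2$ of [9, Theorem 8.2] for all facets other than the 1-facets.

## 4 The 1-facet of rank 0

Let $m=4$ if $4\mid n$, and let $m=3$ otherwise.

**Lemma 4.1** *We have $g(\rho)\ge m/(m-1)$.*

*Proof* Let $b=\lfloor n/2\rfloor+1$. The point with $t_b=m/(m-1)$ fits and has $\rho t=m/(m-1)$. We show that any facet $\eta$ it violates is $\rho$.

Such a facet has $\eta_b>1-1/m$. So the coefficient $z=\eta_{n-b}$ of the largest size below $n/2$ is less than $1/m$. A triple slack for $\rho$ has $j<n/2$ and $\ell\le n/2$. If $\ell<n/2$, its $\eta$-value is at most $3z<1$. If $\ell=n/2$, then $\eta_\ell=1/2$ and there are two cases.

- If $m=4$, then $\eta_i+\eta_j\le2z<1/2$.
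- If $m=3$, then $i+j=n/2$ is odd, so $2i<n/2$ and $2\eta_i\le z$. Hence $\eta_i+\eta_j\le3z/2<1/2$.

In every case the triple is slack for $\eta$, so $\eta=\rho$ by Lemma 2.2. □

**Theorem 4.2** *If $n\ne5$, then $g(\rho)=m/(m-1)$. If $n=5$, then $g(\rho)=5/3$.*

*Proof* Let $n\ne5$ and $p=\lceil n/4\rceil$. Then $mp\le n$: this is clear if $4\mid n$ or $n\ge9$, and it holds for $n=3,6,7$. Since $a=\lceil n/2\rceil$, we have $a/2\le p<a$. Apply (A) with $f=e_p$, as Lemma 3.2 permits, and with $u$ made of $m$ items of size $p$, completed by items of size 1. As $fu\ge m$ and $\rho u=0$, we get $g(\rho)\le1+1/(m-1)$. This matches Lemma 4.1.

For $n=5$, the polytope $S$ is the segment $0\le\xi_2\le1/2$. The only facet besides $\rho$ is thus $(0,\frac12,\frac12,1,1)$, and the point with $t_3=5/3$ satisfies it. So $g(\rho)\ge5/3$, and (5) gives equality. □

## 5 The 1-facets of positive rank

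In this section $\xi=\sigma^a$ with $n/3<a<n/2$.

### 5.1 A primal certificate

**Lemma 5.1** *We have $g(\xi)\ge5/4$.*

*Proof* The point with $t_a=1/2$ and $t_{n-a+1}=1$ fits because $a\ge2$. Every facet $\eta$ has $\eta t=1+\eta_a/2-\eta_{a-1}$. By Lemma 2.3 this exceeds 1 only for $\eta=\xi$, where it equals $5/4$. □

### 5.2 The upper bound

**Theorem 5.2** *If $n\ne8$, then $g(\xi)=5/4$. If $n=8$, then $g(\xi)=4/3$.*

*Proof* For $n\ne8$, it remains to show that $g(\xi)\le5/4$.

Suppose first that $n\le3a-2$, and let $p=\lfloor(n-a)/2\rfloor$. Since $2a+1\le n\le3a-2$, we have $a/2\le p<a$ and $p>n-2a$. A tight solution $w$ that contains $p$ contains it only once, and has no room for two heavy items. Its single heavy item has coefficient 1 and so is larger than $n/2$. Thus $w_p\le\rho w$ for all tight $w$. Now (B) with $u=\langle a,p,p\rangle$ gives $g(\xi)\le1+\frac{1/2}{2}=5/4$.

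Suppose next that $n=3a-1$ with $a\ne3$, and let $p=\lceil a/2\rceil$. Then $3p\le2a-1$, so $u=\langle a,p,p,p\rangle$ is a solution. It has $\xi u=1/2$ and $u_p\ge3$. Lemma 3.2 and (A) with $f=e_p$ again give $g(\xi)\le5/4$.

This leaves $n=8$, where $a=3$. In the coordinates $(x,y)=(\eta_2,\eta_3)$, the polytope $S$ is given by $0\le x\le1/4$, $x\le y$ and $x+2y\le1$. Its extreme points are $(0,0)$, $(\frac14,\frac14)$, $(\frac14,\frac38)$ and $(0,\frac12)$, the last being $\xi$. The point with $t_3=8/3$ satisfies the first three facets. So $g(\xi)\ge4/3$, and (5) gives equality. □

## 6 A global upper bound for the other facets

**Theorem 6.1** *If the knapsack facet $\xi$ is not a 1-facet, then $g(\xi)\le1+\frac23\xi_a\le11/9$.*

*Proof* By (4), $n-a\ge2a$. Give weight $f_i=1$ to the sizes $a/2\le i<a$ and to the size $n-a$. If $a$ is odd, give weight $1/2$ to the size $(a-1)/2$. All other weights are 0.

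Let $w$ be tight. If $w$ contains $n-a$, it needs a second heavy item because $\xi_{n-a}=1-\xi_a<1$. Then $w=\langle n-a,a\rangle$ and $fw=1$. Otherwise only light items of $w$ carry weight, and their total size is at most $a-1$. This leaves room for at most one item of weight 1, or else for at most two of weight $1/2$. So $fw\le1$ in both cases.

The solution $u=\langle n-a,\lfloor a/2\rfloor,\lceil a/2\rceil\rangle$ has $1-\xi u=\xi_a$ and $fu\ge5/2$. Now (A) gives the first inequality and (4) gives the second. □

Theorems 4.2, 5.2 and 6.1 prove the Main Theorem.

## 7 The 1/3-facets, the 1/4-facets and the regular facets

### 7.1 The bound 7/6

In this subsection $\xi$ is a knapsack facet that is not a 1-facet, and $p=\lceil a/2\rceil$.

**Lemma 7.1** *We have $g(\xi)\le1+\xi_{2p}/2$.*

*Proof* Let $f=e_p+e_{n-2p}$. Since $4p<3a\le n$, a solution contains $n-2p$ at most once. A tight solution that contains it needs a second heavy item, because $\xi_{n-2p}=1-\xi_{2p}<1$. The remaining space is at most $2p-a<p$. Together with Lemma 3.2, this shows that $fw\le1$ for all tight $w$. Apply (A) with $u=\langle n-2p,p,p\rangle$. □

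**Lemma 7.2** *If $\xi_a>1/4$, then every coefficient of $\xi$ lies in $\{0,\frac13,\frac12,\frac23,1\}$.*

*Proof* By (2), all coefficients other than 0 and 1 lie in $(\frac14,\frac34)$. Replace those in $(\frac14,\frac12)$ by $\frac13$ and those in $(\frac12,\frac34)$ by $\frac23$. This preserves (2). A tight triple has either coefficients $0,x,1-x$ or three coefficients in $(\frac14,\frac12)$, so it stays tight. By Lemma 2.2, the replacement changed nothing. □

**Theorem 7.3** *Every knapsack facet other than a 1-facet has gap at most $7/6$.*

*Proof* By Theorem 6.1 and Lemma 7.1, we may assume that $\xi_a>1/4$ and $\xi_{2p}>1/3$. By (4) and Lemma 7.2, we then have $\xi_a=1/3$, $a$ is odd, and $\xi_{a+1}\ge1/2$. The items $a,a,a+1$ have value greater than 1, so $3a+1>n$ and hence $n=3a$. Since $a\ge3$, we get $a+1<n/2$ and $\xi_{a+1}=1/2$.

A tight solution $w$ that contains $a-1$ contains it once, and its heavy items have total size at most $2a+1$. Two such items would have value at most $5/6$. So $w$ has a single heavy item, of coefficient 1, and $\rho w=1$. Thus $w_{a-1}\le\rho w$ for all tight $w$. Now (B) with $u=\langle a-1,a,a+1\rangle$ gives $g(\xi)\le7/6$. □

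This contains the bound $7/6$ for $1/3$-facets and improves the strict bound $5/4$ for $1/4$-facets [9, Theorems 6.1 and 7.1].

### 7.2 Facets with gap 7/6

The following examples and their primal certificates are those of [9, Theorems 6.4 and 7.5].

**Theorem 7.4** *Each of the following vectors is a knapsack facet with gap $7/6$.*

(i) *For $n=4a-1$ with $a\ge2$, the vector with $\xi_i=\lfloor i/a\rfloor/3$.*

(ii) *For $n=3a+1$ with $a\ge3$ odd, the vector with $\xi_i=0,\frac14,\frac12,\frac34,1$ for $i<a$, $i=a$, $a<i\le2a$, $i=2a+1$ and $i>2a+1$, respectively.*

*Proof* In each case we check that $\xi\in S$ and give a point $t$ that fits and has $\xi t=7/6$. Then $t$ violates some facet $\eta$. We show that, for any such $\eta$, every triple slack for $\xi$ is slack for $\eta$. Lemma 2.2 gives $\eta=\xi$, so $\xi$ is a facet and $t\in Q(\xi)$. Theorem 7.3 supplies the upper bound.

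(i) Put $r_i=\lfloor i/a\rfloor$. Then $r_i+r_{n-i}=3$, and $r_i+r_j+r_\ell\le3$ for every triple, so $\xi\in S$. Take $t_a=7/2$, so that $\eta_a>2/7$. An item $i$ with $r_i\le2$ fits together with $3-r_i$ items of size $a$, whence $\eta_i<(2r_i+1)/7$. A triple slack for $\xi$ has $r_i+r_j+r_\ell\le2$, so its $\eta$-value is less than 1.

(ii) Condition (2) is clear. The triples with $j=a>i$, and those with $j<a\le i+j$, are slack. All others are tight. So $\xi\in S$. Take $t_a=2/3$ and $t_{a+1}=2$, and write $z,x,y$ for $\eta_{a-1},\eta_a,\eta_{a+1}$. We have $\frac23x+2y>1$, while (3) gives $2x+y\le1$ and $z+2y\le1$. Hence

$$y>\tfrac43x,\qquad z<\tfrac23x,\qquad x<\tfrac3{10}.$$

Also $\eta_i\le z/2$ for $i<a/2$. Since $a$ is odd, the four cases below cover the triples slack for $\xi$, and each gives $\eta_i+\eta_j<\eta_{i+j}$.

- If $j<a$ and $i+j=a$, then $\eta_i+\eta_j\le\frac32z<x$.
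- If $j<a$ and $i+j>a$, then $\eta_i+\eta_j\le2z<y$.
- If $j=a$ and $i<a/2$, then $\eta_i+\eta_j\le\frac12z+x<y$.
- If $j=a$ and $a/2<i<a$, then $\eta_i+\eta_j\le z+x<\frac12$, while $i+j\ge n/2$. □

### 7.3 The regular 1/k-facets

The regular $1/k$-facets of [2] are defined for $n=kd$ with $k,d\ge3$. We need only the following properties, which are immediate from the definition in [9, Sect. 2.3]: they have $a=d$ and $\xi_d=1/k$, and also $\xi_{d+1}=1/k$ when $k\ge4$.

**Corollary 7.5** *Every regular $1/k$-facet, with $k,d\ge3$, has gap at most $1+1/(2k)$.*

*Proof* Use Theorem 7.3 for $k=3$ and Lemma 7.1 for $k\ge4$. □

In [9, Theorems 9.1 and 9.2] this bound is obtained for odd $k$, and the weaker bound $g(\xi)<1+1/k$ for all $k\ge3$.

## References

1. Aráoz, J.: Polyhedral neopolarities. Ph.D. Dissertation, University of Waterloo (1974)
2. Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L.: Cyclic group and knapsack facets. Math. Program. **96**, 377–408 (2003)
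3. Chopra, S., Shim, S., Steffy, D.E.: A concise characterization of strong knapsack facets. Discrete Appl. Math. (2018)
4. Chvátal, V., Cook, W., Espinoza, D.: Local cuts for mixed-integer programming. Math. Program. Comput. **5**, 171–200 (2013)
5. Espinoza, D., Fukasawa, R., Goycoolea, M.: Lifting, tilting and fractional programming revisited. Oper. Res. Lett. **38**, 559–563 (2010)
6. Fekete, S.P., Schepers, J.: New classes of fast lower bounds for bin packing problems. Math. Program. **91**, 11–31 (2001)
7. Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
8. Gomory, R.E., Johnson, E.L., Evans, L.: Corner polyhedra and their connection with cutting planes. Math. Program. **96**, 321–339 (2003)
9. Shim, S., Chopra, S., Cao, W.: The worst case analysis of strong knapsack facets. Math. Program. **162**, 465–493 (2017)
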